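# Bias Classifiers and Standard DNN Classifiers are Polynomially Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias classifier of Yu and Gao labels an input $x$ by the bias part $B_F(x)=F(x)-\nabla F(x)\,x$ of a Relu network $F$. Its existence theorem allows errors on a set of positive volume and does not bound the size of the network. In this paper, it is determined which classifiers are exactly bias classifiers, and at what cost. The only obstruction is a facet of the decision boundary whose hyperplane passes through the origin. It is proved that every Relu classifier without such a facet is exactly the bias classifier of a polynomially larger network, whatever its depth and its real weights. The converse also holds. Moreover, the bias part can be made uniformly $\varepsilon$-close to the one-hot label at a cost polynomial in $1/\varepsilon$. A cost polynomial in $\log(1/\varepsilon)$ would give small networks for all of #P, and $\varepsilon=0$ can require exponentially many bits.

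## 1 Introduction

A deep neural network (DNN) with Relu activations has the form $F(x)=W_xx+B_x$, where $W_x$ and $B_x$ are piecewise constant. Attacks such as FGSM [6] use the gradient $W_x$ to generate adversaries. Yu and Gao [16] proposed to classify with the *bias part* $B_F(x)=B_x$, whose gradient is zero, and compared this *bias classifier* experimentally with standard DNNs of similar size.

This comparison raises a question. *Do small bias classifiers and small standard classifiers have the same decision regions?*

The map $G\mapsto B_G$ is a differentiation along the rays through the origin. To imitate a given classifier, one therefore has to integrate it along every ray. A ray can cross exponentially many decision regions, and the exact integral is #P-hard to compute. We show that the answer is nevertheless yes, apart from one geometric obstruction.

### 1.1 Contributions

First, bias parts are characterized. A piecewise constant function is a bias part if and only if it does not jump across a hyperplane through the origin. Threshold networks of any depth with nonzero first-layer biases are bias parts of DNNs of quadratic size.

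Second, and this is the main result, every DNN classifier that satisfies this condition is exactly the bias classifier of a DNN of polynomial size. The condition holds for almost every output bias. The size bound does not depend on the weights, the margins or the number of linear regions. Conversely, every bias classifier is a standard classifier of quadratic size.

Third, the bias part can be made uniformly $\varepsilon$-close to the one-hot label, or to the output of any DNN with values in $[0,1]^m$, at a cost polynomial in $1/\varepsilon$. Two lower bounds show that, although the labels are reproduced exactly, the one-hot values can be expensive to reproduce exactly.

### 1.2 Related work

The closest results are in [16]. Theorem 2.1 there gives a bias classifier that is correct outside a set of small volume, with no size bound. Lemma 2.5 there realizes threshold networks with one hidden layer and nonzero biases as bias parts. If a set of errors is allowed, a small network is easy to obtain: clipping a large multiple of a score $f$ to $[-1,1]$ gives the bias part $\operatorname{sign}f$ outside a thin band around $\{f=0\}$. Inside the band the bias part is a multiple of $B_f$, and the label is in general wrong on one side of the boundary. In this paper there is no such band.

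Other exact representations of piecewise constant functions are known. Lee and Jaakkola [10] obtain oblique decision trees from derivatives of Relu networks, but they feed the derivatives to a table or to a second network. Khalife, Cheng and Basu [8] and Hu and Xu [7] use discontinuous activations. Brunck et al. [2] show that two hidden layers represent all continuous piecewise linear functions, so two hidden layers also give all bias parts if size is ignored. Here the derivative itself is the classifier, and the issue is size.

Integration by and of networks is studied in [9, 12, 13], and its hardness in [3, 5]. A quadrature rule approximates the *values* of a primitive. We need a network whose *derivative* is accurate on every linear region, however thin.

Several classical ideas are used. Theorem 2.1 uses the Lovász extension [14], computed one level at a time in the spirit of Berkowitz's slice functions [1]. The main construction is modelled on the Faber–Schauder expansion. Lemma A.4 uses the decomposition of Frank and Tardos [4], and Section 4 uses the sawtooth networks of [15].

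Section 2 characterizes bias parts, Section 3 states the equivalence, Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Bias parts of DNNs

### 2.1 The standard DNN

Let $\mathbb I=[0,1]$, $t_+=\max(t,0)$ and $\operatorname{clip}(t;c)=\min(\max(t,-c),c)$ for $c\ge0$. Scalar operations act on vectors coordinatewise, $\|\cdot\|$ is the maximum norm, and $e_1,\dots,e_m$ are the unit vectors of $\mathbb R^m$.

A DNN $F:\mathbb R^n\to\mathbb R^m$ is a sequence of $N$ Relu neurons. Each preactivation and each output is an affine function of the input and of earlier neurons. The *size* of $F$ is $S=n+m+N$. Passing to the layered form of [16] increases the size to at most $O(S^2)$. The operations $\min$, $\max$, $|\cdot|$ and $\operatorname{clip}$ cost $O(1)$ neurons. For rational parameters, $\operatorname{len}(F)$ is their total bit length.

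The *standard classifier* $\widehat F(x)$ is the least index of a largest coordinate of $F(x)$. The *bias classifier* $\widehat B_F(x)$ is defined from $B_F(x)$ in the same way. Both are considered on $\mathbb I^n$.

A DNN is *homogeneous* if all its biases are zero. Replacing each bias $b$ of $F$ by $bs$, where $s$ is a new input, gives a homogeneous DNN $F(u,s)$. For $s>0$,
$$F(u,s)=sF(u/s),\qquad \partial_sF(u,s)=B_F(u/s).\tag{1}$$

A function is *piecewise constant* if it is constant on each open cell of a finite hyperplane arrangement. Since $B_F$ is undefined on the boundaries of linear regions, statements about such functions are meant *a.e.*, which here means outside finitely many hyperplanes.

A hyperplane $H$ is a *wall* of a piecewise constant function $g$ in an open set $U$ if some ball in $U$, centered on $H$, has two halves on which $g$ takes different constant values. By default $U=(0,1)^n$. A wall is *radial* if $0\in H$. If $U$ is convex and $g$ has no wall in $U$, then $g$ is a.e. constant on $U$, because a generic segment crosses the hyperplanes of the arrangement one at a time.

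### 2.2 Exact existence of bias parts

A *threshold network* is a layered network with activation $\Gamma(t)=\mathbf 1[t>0]$ and an affine output layer.

**Theorem 2.1.** *A piecewise constant function $g:\mathbb I^n\to\mathbb R^m$ is the bias part of a DNN if and only if it has no radial wall. If $g$ is computed by a threshold network of size $S$ whose first-layer biases are nonzero, then $g=B_G$ for a DNN $G$ of size $O(S^2)$.*

*Proof.* Two affine pieces of a DNN that meet along an open subset of a hyperplane $H$ agree on $H$. If $0\in H$, their constant terms are equal. This proves necessity.

Suppose that $g$ has no radial wall, and write its walls as $\{h_i=0\}$, $i\le N$, with $h_i(x)=1-w_i\cdot x$. Then $g=\Phi(\chi(x))$, where $\chi_i(x)=\Gamma(h_i(x))$. Like every function on $\{0,1\}^N$, $\Phi$ is computed by some threshold network. In the second statement, $g$ has the same form with $\Phi$ of size $O(S)$.

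Sort the numbers $p_i=(h_i(x))_+$ as $p_{(1)}\ge\dots\ge p_{(N)}$ with $O(N^2)$ neurons. Put $p_{(N+1)}=0$ and $\rho_k=p_{(k)}-p_{(k+1)}$. Let $\chi^k$ be the indicator vector of the $k$ largest $p_i$, with ties broken by index. Then
$$\rho_k\chi^k_i=\min\big(\rho_k,(p_i-p_{(k+1)})_+\big).$$
For a threshold gate $\Gamma(a\cdot\chi+c)$ there is a constant $M$ such that, for all Boolean $\chi$ and all $\rho\ge0$,
$$\rho\,\Gamma(a\cdot\chi+c)=\min\big(\rho,\;M(a\cdot\rho\chi+c\rho)_+\big).\tag{2}$$
Applying (2) gate by gate, we obtain a DNN
$$G(x)=\Phi(0)+\sum_{k=1}^N\rho_k\big(\Phi(\chi^k)-\Phi(0)\big)$$
of the required size. Suppose that exactly $j$ of the $h_i$ are positive at a generic point $x$. There the bias part of $p_{(k)}$ is $\mathbf 1[k\le j]$, so that of $\rho_k$ is $\mathbf 1[k=j]$. Hence $B_G(x)=\Phi(\chi(x))$. ∎

In particular, no bias classifier has a radial wall. For example, the rule "$x_1>x_2$" is not a bias classifier.

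Radial walls are rare. If $\widehat F$ has a radial wall between labels $c$ and $c'$, then an affine piece of $F_c-F_{c'}$ vanishes on that wall, and hence at $0$. So two coordinates of $B_F$ coincide on some linear region. With the other parameters fixed, this happens only for a null set of output biases.

## 3 Equivalence of the two classifiers

### 3.1 From standard classifiers to bias classifiers

The construction above spends at least one neuron on each wall, and $\widehat F$ can have exponentially many walls. The next theorem, proved in Appendix A, avoids this cost.

**Theorem 3.1.** *Let $F$ be a DNN of size $S$ such that $\widehat F$ has no radial wall, and let $0<\varepsilon<1/2$. There is a DNN $G$ of size $O(S^{14}\varepsilon^{-2}\log(1/\varepsilon))$ such that*
$$\|B_G(x)-e_{\widehat F(x)}\|\le\varepsilon$$
*for all $x\in\mathbb I^n$ outside finitely many hyperplanes. In particular, $\widehat B_G=\widehat F$. If $F$ is rational, then $G$ can be chosen rational with $\operatorname{len}(G)$ polynomial in $S$, $\operatorname{len}(F)$ and $1/\varepsilon$.*

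Scores can be reproduced as well, with no condition on the walls.

**Corollary 3.2.** *For every DNN $F:\mathbb I^n\to[0,1]^m$ of size $S$ and $0<\varepsilon<1/2$, there is a DNN $G$ of size $(S/\varepsilon)^{O(1)}$ with $\|B_G-F\|\le\varepsilon$ a.e.*

*Proof.* Treat each coordinate $f$ separately. Take a grid $t_1,\dots,t_k$ in $[-2,2]$ of spacing $\varepsilon$ whose range contains $[0,1]$. The DNN $(2t_if-t_i^2)_{i\le k}$ selects a grid point nearest to $f(x)$. After a generic shift of the grid, no $(t_i+t_j)/2$ is a value of $B_f$, so this classifier has no radial wall. Theorem 3.1 with accuracy $\varepsilon/(4k)$ gives a DNN $G'$, and the bias part of $\sum_it_iG'_i$ is within $\varepsilon$ of $f$. ∎

### 3.2 From bias classifiers to standard classifiers

The converse is easier, and is proved in Appendix B.

**Theorem 3.3.** *For every DNN $F$ of size $S$ there is a DNN $G$ of size $O(S^2)$ with $\widehat G=\widehat B_F$ a.e.*

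### 3.3 Robustness and safety

For a fixed norm, let the robust radius of a classifier at $x$ be the supremum of the radii of balls about $x$ on which the classifier is a.e. constant. Both conversions preserve this radius at every point and in every norm. So, up to polynomial changes of size, bias classifiers attain no robustness that standard classifiers cannot attain.

Let $m=2$ and let all entries of $\nabla G$ be less than $\lambda/2$ in absolute value. Let $W$ have independent entries, those of row $i$ being uniform on $\pm[(2i-1)\lambda,2i\lambda]$. By [16, Theorem 4.2], the FGSM direction of $G(x)+Wx$ at a given input is uniform on $\{-1,1\}^n$, while the bias part is still $B_G$. By Theorem 3.1, every binary DNN classifier without a radial wall therefore has a polynomial-size version that is information-theoretically safe in the sense of [16] and has exactly the same decision regions. That notion of safety thus places no further restriction on where the adversaries lie.

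## 4 Lower bounds

The error $\varepsilon$ in Theorem 3.1 is costly to remove even for $n=1$, where radial walls cannot occur.

**Theorem 4.1.** *Let $n=1$ and $m=2$.*

*(a) For each $k$ there is a DNN $F$ of size $O(k)$, with parameters from a fixed finite set of rationals, such that every rational DNN $G$ with $B_G=e_{\widehat F}$ has $\operatorname{len}(G)=\Omega(2^k)$.*

*(b) If the size in Theorem 3.1 could be made polynomial in $S$ and $\log(1/\varepsilon)$, then every #P function would be computed on Boolean inputs by DNNs of polynomial size. If $\operatorname{len}(G)$ could be made polynomial in $S$, $\operatorname{len}(F)$ and $\log(1/\varepsilon)$, then $\#\mathrm P\subseteq\mathrm{FP/poly}$.*

*Proof.* Let $T(x)=1-|2x-1|$, with iterates $T^i$.

(a) Take $F=(0,T^k-\frac12)$. Its label changes at each point $i/2^{k+1}$ with $i$ odd. There the bias part of $G_2$ jumps by $\pm1$, so by continuity its slope jumps by $\mp2^{k+1}/i$. Slopes are multilinear integer polynomials in the parameters. Hence the product $D$ of the denominators of all parameters is divisible by every odd $i<2^{k+1}$. Chebyshev's bound on the product of primes gives $\log D=\Omega(2^k)$.

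(b) Let $C(a,w)$ be a Boolean circuit with $a\in\{0,1\}^k$ and $w\in\{0,1\}^l$. For $t\in\mathbb I$, the signs of $y_i=T^{i-1}(t)-\frac12$, $i\le k+l$, form the Gray code of the first $k+l$ binary digits of $t$. Put $\rho=\min_i|y_i|$, so that $\rho\,\Gamma(y_i)=\min(\rho,(y_i)_+)$. By (2), a DNN $h(t)$ of polynomial size and bit length computes $\rho$ times the value of $C$ on these digits.

By (1), $F(x)=(0,xh((1-x)/x))$ is a DNN. Its label at $x=1/(1+t)$ is $2$ exactly when $C$ accepts, except for finitely many $t$. Take $G$ for this $F$ and $\varepsilon=2^{-l-2}$, and put $g(t)=G_2(1,1+t)$. By (1),
$$2^{k+l}\big(g(0.a+2^{-k})-g(0.a)\big)$$
is within $1/4$ of $\#\{w:C(a,w)=1\}$, where $0.a$ is a binary fraction. This number can be rounded with $O(l)$ neurons by extracting its binary digits. A DNN of polynomial bit length can be evaluated in polynomial time, which gives the last claim. ∎

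## 5 Concluding remarks

Up to polynomial changes of size, bias classifiers are exactly the standard DNN classifiers without radial walls. The results concern representation and say nothing about which classifiers are found by training. The exponent in Theorem 3.1 has not been optimized, and the construction increases the depth. It remains open whether nearly linear size, or comparable depth at polynomial size, is possible.

## Appendix

### Appendix A. Proof of Theorem 3.1

By (1), we need a homogeneous DNN $G(u,s)$ whose derivative in $s$ is close to the one-hot label. For fixed $u$, the neurons of $F$ cut the $s$-axis into a binary tree of intervals. We estimate the integral of the label over each interval by sampling. The discrepancy between an interval and its children is then spread over that interval with a small slope. The value of the resulting function at $s$ involves only the intervals containing $s$ and their children.

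Put $\delta=1/\lceil4S/\varepsilon\rceil$. Constants such as $L$, $M$ and $R$ may depend on $F$ and $\varepsilon$. They enter only as weights, and all $O(\cdot)$ constants are absolute.

Since no wall is radial, there is $R>1$ such that $\widehat F$ has a constant value $c_0$ a.e. on $(0,1/R)^n$. Put
$$z_{-1}=s-\|u\|,\qquad z_0=R\|u\|-s.$$
Let $z_1,\dots,z_K$ be the preactivations of $F(u,s)$ in order, followed by the functions $F_c-\max_{i<c}F_i$ for $c=2,\dots,m$. Then $K\le S-2$, and the signs of the $z_k$ determine the label.

Let $\mathcal P_0(u)$ consist of the open interval $(\|u\|,R\|u\|)$. Inductively, $z_k(u,\cdot)$ is affine on each $I\in\mathcal P_{k-1}(u)$, with some slope $\alpha_k$. Cut $I$ at the root of $z_k$ if $\alpha_k\ne0$ and the root lies in $I$. The resulting open intervals form $\mathcal P_k(u)$, and $z_1,\dots,z_k$ have constant signs on each of them. The at most $2^K$ members of $\mathcal P_K(u)$ are called *leaves*.

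Expanding over paths shows that each slope is the value of a multilinear integer polynomial at the at most $S^2$ parameters of $F$. The absolute values of its coefficients sum to at most $2^S$. So there are finitely many slopes, and we fix $L\ge1$ such that all nonzero ones satisfy $1/L\le|\alpha_k|\le L$.

Let $d_j(u,s)$ be the distance from $s$ to the complement of $\bigcup\mathcal P_j(u)$.

**Lemma A.1.** *For $0\le j\le K$ there is a homogeneous DNN $r_j$ of size $O(S^2)$ with $d_j/L^2\le r_j\le d_j$.*

*Proof.* Take $r_0=\min(z_{-1},z_0)_+$. Given $r=r_{k-1}(u,s)$, put
$$w=|z_k(u,s+r)-z_k(u,s)|,\qquad r_k=\min\big(r,\;|z_k(u,s)|/L+(r-Lw)_+\big).$$
If $d_{k-1}=0$, then $r_k=d_k=0$. Otherwise $w=|\alpha_k|r$. If $\alpha_k=0$, then $r_k=r$ and $d_k=d_{k-1}$. If $\alpha_k\ne0$, then $r_k=\min(r,|z_k|/L)$ and $d_k=\min(d_{k-1},|z_k/\alpha_k|)$. The inequalities are preserved in each case, and each step costs $O(S)$ neurons. ∎

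From now on all coordinates of $u$ are positive. The set $\Omega=\{(u,s):u>0,\ r_K(u,s)>0\}$ is open. On an open axis-parallel box in $\Omega$, the label $\widehat F(u/s)$ does not depend on $s$. A wall of this function in the box would be parallel to the $s$-axis, and so would come from a radial wall of $\widehat F$. Hence the label is a.e. constant on each such box. Denote its a.e. value near $(u,s)\in\Omega$ by $\ell(u,s)$. Then $\ell(u,\cdot)$ is constant on each leaf.

The next lemma reads this label even where the margin of $F$ is very small or zero.

**Lemma A.2.** *There is a homogeneous DNN $\mu$ of size $O(S^2)$ with $\mu=r_K\,e_\ell$ on $\Omega$, and $\mu=0$ where $r_K=0$.*

*Proof.* For $2\le c\le m$, the function $g_c=(\max_{i\ge c}F_i-\max_{i<c}F_i)_+$ is positive exactly where the label is at least $c$. All the $g_c$ together cost $O(S)$ neurons. Let $\mathcal H$ be a finite set of nonzero linear forms on $\mathbb R^{n+1}$ that contains all nonzero linear pieces of the $g_c$, and such that the $g_c$ are linear on the cells of its arrangement.

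For each tuple $(h_0,\dots,h_{n+1})\in\mathcal H^{n+2}$, fix a nontrivial relation $\sum_i\lambda_ih_i=0$. Choose generic $\xi_0,\dots,\xi_{n+1}\in(0,1)^{n+1}$, so that $\sum_i\lambda_ih_i(\xi_i)\ne0$ for every tuple.

Let $(u,s)\in\Omega$ and $r=r_K(u,s)$. As $r_K$ is Lipschitz, there is a constant $\omega>0$ such that the box $Q=(u,s)+\omega r(0,1)^{n+1}$ lies in $\Omega$. The label is a.e. equal to $\ell(u,s)$ on $Q$. The points $q_i=(u,s)+\omega r\xi_i$ lie in $Q$, and for every tuple
$$\sum_i\lambda_ih_i(q_i)=\omega r\sum_i\lambda_ih_i(\xi_i).$$
So there is a constant $M$ with $\max_i|h_i(q_i)|\ge r/M$ for every tuple. Choosing each $h_i$ to minimize $|h_i(q_i)|$, we find one $q_i$ with $|h(q_i)|\ge r/M$ for all $h\in\mathcal H$.

If $\ell\ge c$, then near this $q_i$ the function $g_c$ is linear and a.e. positive, so $g_c(q_i)\ge r/M$. If $\ell<c$, then $g_c=0$ on $Q$. Therefore
$$\nu_c:=\min\Big(r,\;M\sum_ig_c(q_i)\Big)=r\,\mathbf 1[\ell\ge c].$$
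Take $\mu_c=\nu_c-\nu_{c+1}$, where $\nu_1=r$ and $\nu_{m+1}=0$. ∎

**Lemma A.3.** *There is a homogeneous DNN $E(u,a,b)$ of size $O(S^5/\delta^2)$ such that, whenever $\|u\|\le a\le b\le R\|u\|$,*
$$0\le E\le b-a,\qquad\Big\|E-\int_a^be_{\ell(u,s)}\,ds\Big\|\le\delta(b-a).$$
*If $(a,b)$ is a leaf, then $E=(b-a)e_\ell$.*

*Proof.* Let $\eta=2^{-K-3}\delta$, and for $\theta\in[0,1]$ put
$$f(\theta)=\min\big(b-a,\;L^2\eta^{-1}\mu(u,a+\theta(b-a))\big).$$
This equals $(b-a)e_\ell$ when $d_K\ge\eta(b-a)$ at the sampled point. There are at most $2^K$ leaves, so the remaining $\theta$ have measure at most $\delta/4$.

Consider the sets $\{\theta:f_c(\theta)>\tau\}$, indexed by $(c,u,a,b,\tau)$. For fixed $c$ and $\theta$, the function $f_c(\theta)-\tau$ is a homogeneous DNN in $(u,a,b,\tau)$ with $O(S^2)$ neurons. Its sign is thus determined by the signs of $2^{O(S^2)}$ linear forms. Any $J$ linear forms in $n+3$ variables have at most $(2J+1)^{n+3}$ sign vectors. So shattering $t$ points requires $2^t\le m(t2^{O(S^2)})^{n+3}$, and the family has VC dimension $O(S^3)$.

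For a family of VC dimension $V$ there are $O(V/\delta^2)$ points whose empirical measure is within $\delta/4$ of the true measure on every member [11]. Take such points $\theta_1,\dots,\theta_p$, with $p=O(S^3/\delta^2)$, and put $\bar f=\frac1p\sum_if(\theta_i)$. Integrating over $\tau\in[0,b-a]$ gives $\|\bar f-\int_0^1f\|\le\delta(b-a)/4$. Hence $\bar f$ is within $\delta(b-a)/2$ of $\int_a^be_\ell\,ds$.

Take $E=\min(b-a,\bar f/(1-\delta/2))$, so that $0\le E-\bar f\le\delta(b-a)/2$. On a leaf, $\bar f$ is a multiple of $e_\ell$ with coefficient at least $(1-\delta/2)(b-a)$, which gives the last claim. ∎

Suppressing $u$, define for $\|u\|\le a\le t\le b\le R\|u\|$
$$A_{a,b}(s)=\min\big((s-a)_+,E(a,b)\big),\qquad\Delta=E(a,b)-E(a,t)-E(t,b),$$
$$\phi(s;a,t,b)=A_{a,t}(s)+A_{t,b}(s)-A_{a,b}(s)+\operatorname{clip}\big(\Delta;2\delta(s-a)_+\big).\tag{3}$$
The function $A_{a,b}$ is $0$ for $s\le a$ and $E(a,b)$ for $s\ge b$. Since integrals are additive, $\|\Delta\|\le2\delta(b-a)$. It follows that
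$$\phi=0\text{ for }s\notin(a,b),\qquad\|\phi\|\le2(b-a),\qquad\|\partial_s\phi\|\le2.\tag{4}$$
Moreover $\phi\equiv0$ if $t\in\{a,b\}$. For $j<K$ and $I=(a,b)\in\mathcal P_j(u)$, let $\phi_{j,I}=\phi(\cdot\,;a,t,b)$ if $z_{j+1}$ cuts $I$ at $t$, and let $\phi_{j,I}=0$ otherwise.

Finding $a$, $t$ and $b$ requires division by slopes, which is not a Relu operation. We will clear denominators instead. The next lemma brings the resulting factor close to $1$, at a cost independent of the magnitudes of the weights.

**Lemma A.4.** *Fix $w\in\mathbb R^{S^2}$. Let $Y$ be a finite set of positive numbers $|P(w)|$, where each $P$ is an integer polynomial of degree at most $S$ in each variable, whose coefficients have absolute sum at most $2^{S^2}$. There is a fixed sequence of $O(S^5+\log(1/\delta))$ instructions that takes every element of $Y$ into $[1,1+\delta]$. Each instruction has the form "multiply by $c$" or "if the number is at least $c$, divide it by $c$", for a constant $c>0$.*

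*Proof.* We work with $x\in\log_2Y$. By binary long division, numbers with $|x|\le J\tau$ can be reduced modulo $\tau$, into $[0,\tau)$ or into $[-\tau/2,\tau/2)$, with $O(\log(J+2))$ instructions.

Choose a maximal list $\lambda=(\lambda_1,\dots,\lambda_q)$ in $\log_2Y$ whose $2^q$ subset sums are pairwise at least $1$ apart. By maximality, for every $x\in\log_2Y$ there is $\sigma\in\{0,\pm1\}^q$ with
$$|x-\langle\lambda,\sigma\rangle|\le1.\tag{5}$$

Write $\lambda_i=\log_2|P_i(w)|$. At $w$, the absolute values of the $2^q$ products $\prod_{i\in U}P_i$ differ pairwise by factors of at least $2$. So the $2^{2^q}$ sums of subfamilies of these products take distinct values at $w$, and are distinct polynomials. They have degree at most $qS$ in each variable and integer coefficients of absolute value at most $2^{q+qS^2}$. Counting such polynomials gives
$$2^q\le(qS+1)^{S^2}(q+qS^2+2),$$
and hence $q=O(S^2\log S)$.

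We now change $x$ and $\lambda$ while preserving (5). If $\lambda=0$, stop. Otherwise Dirichlet's theorem gives an integer $1\le k\le(8q)^q$ and $v\in\mathbb Z^q$ such that $\|\lambda/\tau-v\|\le1/(8q)$, where $\tau=\|\lambda\|/k$. By (5), $|x|\le1+q(8q)^q\tau$. If $\tau<8$, stop. Otherwise
$$|x-\tau\langle v,\sigma\rangle|\le1+\tau/8\le\tau/4.$$
So reduction modulo $\tau$ into $[-\tau/2,\tau/2)$ replaces $x$ by $x-\tau\langle v,\sigma\rangle$, using $O(q\log q)$ instructions. Replacing $\lambda$ by $\lambda-\tau v$ restores (5). Zero coordinates of $\lambda$ remain zero, and a coordinate of largest absolute value becomes zero.

We therefore stop after at most $q$ rounds, with $|x|\le1+8q(8q)^q$. A final reduction modulo $\log_2(1+\delta)$ completes the proof. ∎

Fix $j<K$. Given $(u,y)$, put $r=r_j(u,y)$. If $r>0$, then $y$ lies in some $I\in\mathcal P_j(u)$, with slope vector $\alpha=(\alpha_{-1},\dots,\alpha_{j+1})$. A *multiplier* is a real function $\gamma$ on the finite set of slope vectors. It has *cost* $C$ if, for every constant $M$, some homogeneous DNN with at most $C$ neurons maps $(u,y,r,v)$ to $\gamma(\alpha)v$ whenever $|v|\le Mr$. For $r=0$ the output is required to be $0$. Costs add under sums and products. Put $\alpha_k^\dagger=1/\alpha_k$ if $\alpha_k\ne0$, and $\alpha_k^\dagger=0$ otherwise.

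**Lemma A.5.** *There is a multiplier $\pi$ with values in $[1,1+\delta]$ such that $\pi$, $\pi\alpha_k^\dagger$ and $\pi\mathbf 1[\alpha_k=0]$, for $k\le j+1$, have cost $C=O(S^5+\log(1/\delta))$.*

*Proof.* The multiplier $\alpha_k$ has cost $O(S)$, because
$$\alpha_kv=M\big(z_k(u,y+v/M)-z_k(u,y)\big).$$
Once $\gamma r$ has been computed, we have, for a large enough constant $M'$,
$$\mathbf 1[\gamma>0]\,v=\operatorname{clip}\big(v;M'(\gamma r)_+\big).\tag{6}$$
Hence $\operatorname{sign}\alpha_k$, $\mathbf 1[\alpha_k=0]$ and $\beta_k=|\alpha_k|+\mathbf 1[\alpha_k=0]$ have cost $O(S)$. So $\Pi=\prod_k\beta_k$ and $\Pi\alpha_k^\dagger=\operatorname{sign}(\alpha_k)\prod_{i\ne k}\beta_i$ have cost $O(S^2)$.

Apply Lemma A.4 to the set of values of $\Pi$, and let $\kappa$ be the total factor applied by the instructions. To compute $\kappa v$, start from the pair $(\Pi r,v)$ and apply each factor to both entries. If the first entry is currently $\gamma r$, a conditional instruction is carried out by (6) for the multiplier $c-\gamma$. Each instruction thus costs $O(1)$ neurons. Take $\pi=\kappa\Pi$. ∎

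Write $\pi_{j,I}$ for the value of $\pi$ on $I$.

**Lemma A.6.** *The function $D_j(u,s)=\sum_{I\in\mathcal P_j(u)}\pi_{j,I}\,\phi_{j,I}(s)$ is computed by a homogeneous DNN of size $O(S^6\delta^{-2}C)$.*

*Proof.* We build a network that uses a trial point $y$, and then try $O(S)$ trial points.

*Step 1: the interval containing $y$.* Let $\Lambda=8L^4$ and $r=r_j(u,y)$. If $y\in I=(a,b)\in\mathcal P_j(u)$, put, for $-1\le k\le j+1$,
$$o_k=\begin{cases}\operatorname{clip}(-z_k(u,y)/\alpha_k;\Lambda r),&\alpha_k\ne0,\\ \Lambda r,&\alpha_k=0.\end{cases}$$
If $r=0$, put $o_k=0$. Define
$$\tilde a=y-\min_{k\le j}\big(|o_k|+\Lambda(r+o_k)_+\big),\qquad\tilde b=y+\min_{k\le j}\big(|o_k|+\Lambda(r-o_k)_+\big),$$
$$\tilde t=\min\big(\max(y+o_{j+1},\tilde a),\tilde b\big),\qquad\Psi=\operatorname{clip}\big(\phi(s;\tilde a,\tilde t,\tilde b);\;2(\Lambda r-\tilde b+\tilde a)_+\big).$$

If $r=0$, then $\Psi=0$. Let $r>0$. For $k\le j$ with $\alpha_k\ne0$, the root of the affine extension of $z_k|_I$ lies outside $I$, and both ends of $I$ are such roots. Thus $|o_k|\ge r$ for $k\le j$, and
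$$\tilde a=\max(a,y-\Lambda r),\qquad\tilde b=\min(b,y+\Lambda r).$$
If $\tilde b-\tilde a\ge\Lambda r$, then $\Psi=0$. Otherwise $(\tilde a,\tilde b)=I$, and $\tilde t$ is the cut point of $I$, or an end of $I$ if $I$ is not cut. Together with (4), this shows:

(∗) Each coordinate of $\Psi$ lies between $0$ and that of $\phi_{j,I}(s)$. If $\Lambda r\ge2(b-a)$, then $\Psi=\phi_{j,I}(s)$.

*Step 2: a DNN for $\pi\Psi$.* Put $v=(r,o_{-1},\dots,o_{j+1})$. Lemma A.5 computes $\pi v$, since
$$\pi o_k=\operatorname{clip}\big(-\pi\alpha_k^\dagger\operatorname{clip}(z_k(u,y);L\Lambda r);\;\Lambda\pi r\big)+\pi\mathbf 1[\alpha_k=0]\Lambda r.$$
Regarded as a function of $(u,s,y,v)$, $\Psi$ is a homogeneous DNN of size $O(S^5/\delta^2)$ that vanishes for $v=0$. First evaluate it at $(u,s,y,0)$.

Consider one of its neurons, with preactivation $\zeta$ at $(u,s,y,0)$ and $\zeta+h$ at $(u,s,y,v)$. As $\|v\|\le\Lambda r$, we have $|h|\le Mr$ for a constant $M$. The increment $(\zeta+h)_+-\zeta_+$ is therefore unchanged if $\zeta$ is replaced by $\bar\zeta=\operatorname{clip}(\zeta;Mr)$. So
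$$\pi\big((\zeta+h)_+-\zeta_+\big)=(\pi\bar\zeta+\pi h)_+-(\pi\bar\zeta)_+.$$
Lemma A.5 computes $\pi\bar\zeta$, and $\pi h$ is a fixed linear combination of $\pi v$ and the scaled increments of earlier neurons. By induction we obtain all scaled increments. The scaled increment of the output is $\pi\Psi$. This gives a DNN in $(u,s,y)$ of size $O(S^5\delta^{-2}C)$, whose output is $0$ when $r=0$.

*Step 3: the trial points.* Run this DNN with $y=s\pm z_k(u,s)/(2L)$ for $-1\le k\le j$, and call the outputs $O_y$. By (∗) and (4), each coordinate of each $O_y$ lies between $0$ and that of $D_j(u,s)$. If $s$ lies in no interval of $\mathcal P_j(u)$, all these quantities vanish.

Suppose that $s\in I=(a,b)$, and let $s^*$ be an end of $I$ farthest from $s$. For some $k\le j$ we have $\alpha_k\ne0$ and $|z_k(u,s)|=|\alpha_k||s^*-s|$. One trial point therefore moves from $s$ towards $s^*$ by between $|s^*-s|/(2L^2)$ and $|s^*-s|/2$. It lies in $I$ and satisfies $d_j(u,y)\ge(b-a)/(4L^2)$. By Lemma A.1, $\Lambda r\ge2(b-a)$, so $O_y=D_j(u,s)$ by (∗).

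In all cases,
$$D_j=\max_y(O_y)_+-\max_y(-O_y)_+.\qquad∎$$

*Proof of Theorem 3.1.* Write $A_I=A_{a,b}$ for $I=(a,b)$, and let $I_0=(\|u\|,R\|u\|)$. Define
$$G(u,s)=A_{I_0}(s)+\sum_{j=0}^{K-1}D_j(u,s)+(s-R\|u\|)_+\,e_{c_0}.$$
This is a homogeneous DNN of size $O(S^7\delta^{-2}C)=O(S^{14}\varepsilon^{-2}\log(1/\varepsilon))$.

Fix $u>0$. For $s>R\|u\|$ we have $\partial_sG=e_{c_0}$. Now let $s\in I_K\subseteq\dots\subseteq I_0$ with $I_j\in\mathcal P_j(u)$, and exclude the finitely many kinks of the functions involved. By (3),
$$\big\|\phi_{j,I_j}'(s)-\big(A_{I_{j+1}}'(s)-A_{I_j}'(s)\big)\big\|\le2\delta.$$
By (4), $\|\partial_sD_j-\phi'_{j,I_j}\|\le2\delta$. The sum over $j$ telescopes, and $A'_{I_K}(s)=e_\ell$ by Lemma A.3. Hence
$$\|\partial_sG(u,s)-e_{\ell(u,s)}\|\le4K\delta\le\varepsilon.$$

Put $G(x)=G(x,1)$. Outside finitely many hyperplanes, $x\in(0,1)^n$ has a neighbourhood on which $G$ is affine and $\widehat F$ is constant. Taking $u=x$ and a generic $s$ near $1$, (1) gives $\|B_G(x)-e_{\widehat F(x)}\|\le\varepsilon$.

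It remains to treat rational $F$. Call a rational number *short* if its bit length is polynomial in $S$, $\operatorname{len}(F)$ and $1/\varepsilon$. By multilinearity, a DNN of polynomial size with short parameters has short linear pieces and a short Lipschitz bound. So $L$, $R$, $\omega$ and the forms in $\mathcal H$ can be taken short. The other constants are chosen as follows.

- In Lemma A.2 the relations are short by Cramer's rule. Let the coordinates of the $\xi_i$ be $\tau,\tau^2,\dots,\tau^{(n+1)(n+2)}$. Each $\sum_i\lambda_ih_i(\xi_i)$ is then a nonzero polynomial in $\tau$ with short coefficients. By Cauchy's root bound, a small short $\tau>0$ is a root of none of them, and then $M$ is short.
- In Lemma A.3, choose the $\theta_i$ with accuracy $\delta/8$ instead of $\delta/4$. The function $f(\theta)/(b-a)$ has a short Lipschitz bound, so the $\theta_i$ can be rounded to short numbers with a further error of $\delta/8$.
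- In Lemma A.5, $|\log_2\Pi|\le S\log_2L$, so only the final reduction of Lemma A.4 is needed. Its constants are powers of $1+\delta$ with polynomially bounded integer exponents, and are short.

All multipliers then take short values, so the remaining clipping constants are short too. The resulting DNN has polynomial size and short parameters. ∎

### Appendix B. Proof of Theorem 3.3

The proof of Lemma A.1 does not use the assumption on walls. Repeat it with $\mathcal P_0=\{(1/2,3/2)\}$, at $(u,s)=(x,1)$, starting from $r_0=1/2$. This gives a DNN $r(x)\ge0$ of size $O(S^2)$ such that $F(x,\cdot)$ is affine on $[1,1+r(x)]$.

We have $r(x)=0$ only if $s=1$ is a cut point. In that case a linear piece of some $z_k$, with nonzero coefficient of $s$, vanishes at $(x,1)$. This confines $x$ to finitely many hyperplanes. By (1),
$$G(x):=F(x,1+r(x))-F(x,1)=r(x)B_F(x)\quad\text{a.e.}$$
Since $r>0$ a.e., it follows that $\widehat G=\widehat B_F$ a.e. ∎
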